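# The First-Order Expressiveness of Temporal GNNs Has No Effective Syntax

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) on static graphs have an exact logical description: the first-order properties they express are those of graded modal logic. For temporal GNNs (TGNNs), Sälzer, Wałęga, and Lange obtained lower bounds from product logics and left tight bounds open. We show that, for first-order logic with node and time variables, no exact description of this kind exists. No recursively enumerable set of first-order formulas defines exactly the first-order properties expressible by recursive TGNNs, or by time-and-graph TGNNs. Given any candidate whose formulas are all expressible, we compute an expressible property that it misses. The result holds for networks with truncated ReLU and rational weights. It persists when real weights, other standard activations, gates, or attention are added, and when each snapshot has at most one edge. The obstacle is the time that a network needs to decode a message. Indeed, when the component functions of a TGNN are completely arbitrary, we obtain an exact and effective characterisation.

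## 1 Introduction

Logic has become a standard tool for describing what neural architectures can compute. The model result is due to Barceló et al. [4]: a first-order property of nodes is expressible by a message-passing GNN if and only if it is definable in graded modal logic. This gives a rule language in which every rule can be implemented by a network and no implementable first-order rule is missing. The result is also insensitive to the choice of functions. Networks with Boolean embeddings, with truncated ReLU, and with arbitrary functions all yield the same logic.

Temporal GNNs process graphs whose edges and labels change over time. Sälzer, Wałęga, and Lange [17] began their logical study. They proved that recursive TGNNs express every formula of the product logic $\mathsf{PTL}_{\mathsf{P,Y}}\times\mathsf K$ and of two extensions with counting, and that time-and-graph TGNNs express a fragment of it. They named tight bounds as a next step. One would expect a sufficiently enriched product logic to take the place of graded modal logic.

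**Our contribution.** We prove that no such logic can be found inside first-order logic with node and time variables, which we denote by FO.

- Let $\mathcal L$ be any recursively enumerable (r.e.) set of FO formulas that are expressible by *tame* TGNNs. This class contains the usual neural implementations. From $\mathcal L$ we compute an FO property that is not definable in $\mathcal L$, together with a truncated-ReLU TGNN expressing it (Theorem 1).
- Consequently, the FO properties of the recursive and time-and-graph classes of [17] have no effective syntax, and neither do those of any larger tame class (Corollary 1).
- Some expressible FO properties require infinitely many different embeddings (Theorem 2). Thus logics that can be evaluated with finite memory per node also fall short, whether or not they lie inside FO.
- For recursive TGNNs with arbitrary functions we give an exact, effective characterisation (Theorem 3). Hence tameness cannot be dropped from Theorem 1.

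Theorem 1 is stronger than the undecidability of whether a given formula is expressible. That problem is undecidable for static GNNs too, yet there every expressible formula can be rewritten into a simple syntax. We exclude every such syntax, even if the rewriting is not required to be computable.

## 2 Related work

**Temporal GNNs.** Their distinguishing power has been analysed through Weisfeiler–Leman tests [19, 23] and through comparisons between architectures [8]. The closest work to ours is [17], whose models and notion of expressiveness we use. Its negative results show that certain architectures miss formulas of a product logic. Ours go in the opposite direction and concern all candidate logics at once.

**Logical expressiveness of static GNNs.** The theorem of [4] rests on Otto's characterisation of graded modal logic [16]. Beyond first-order logic, there are characterisations by logics with linear arithmetic [5, 14]. Recurrent GNNs over reals and over floats express the same properties of monadic second-order logic [2]. For GNNs with global readout, the particular candidate $C^2$ was refuted in [9]. Kuusisto and Lutz [10] give a recent survey.

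**Temporal queries and effective syntax.** FO with time variables is the standard reference language for temporal databases, where it is stronger than first-order temporal logic [1, 22]. A global order on time points is also used in model checking on temporal graphs [7]. The question of which semantic classes of formulas have a syntax on finite structures is discussed in [3]. Negative answers are known for finite queries over a suitable infinite domain [20] and for decidable homomorphism-closed queries [6]. Those results concern finiteness and termination, whereas all our formulas and networks terminate on every input.

**Borrowed tools.** We use the stack encoding of Siegelmann and Sontag [18], the Davis–Putnam–Robinson–Matiyasevich theorem [13], and Otto's locality argument [15]. We also use the finite VC dimension of o-minimal families [11], which Macintyre and Sontag applied to neural networks [12]. Checking a computation by first-order conditions goes back to Trakhtenbrot.

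## 3 Notation

We write $[n]=\{1,\dots,n\}$, use $\|$ for concatenation of vectors, and let $\sigma(x)=\max(0,\min(1,x))$ be the truncated ReLU.

A *temporal graph* of length $n\ge1$ is a sequence $TG=(G_1,\dots,G_n)$ of finite, simple, undirected graphs $G_t=(V,E_t,c_t)$ on a common node set. The Boolean vector $c_t(v)$ lists the *colours* of $v$ at time $t$. These are the discrete, coloured temporal graphs of [17]. We call $TG$ *single-edge* if $|E_t|\le1$ for all $t$. A *pointed* temporal graph is a pair $(TG,v)$ with $v\in V$, and a *property* is a class of such pairs.

We write $\equiv_q$ for agreement on all first-order formulas of quantifier rank at most $q$. Words are viewed as coloured linear orders.

## 4 Message-passing GNNs and TGNNs

A *message-passing GNN* (MPNN) $M$ is a finite sequence of layers. Each layer replaces the vector $\mathbf x_v$ of every node by
$$\mathsf{comb}\big(\mathbf x_v,\ \mathsf{agg}\{\!\{\mathbf x_u\mid\{u,v\}\in E\}\!\}\big).$$
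We write $M(G,v)$ for the final vector of $v$. In the class $\hat{\mathcal M}$, aggregation is the sum, and combination functions are feedforward networks with rational weights and activation $\sigma$. The class $\mathcal F$ consists of the single-layer feedforward networks of this kind.

**Definition 1** ([17]). Put $\mathbf h_v(0)=\mathbf 0$. A *recursive TGNN* $(M,\mathsf{out})$ computes
$$\mathbf h_v(t)=M\big((V,E_t,[u\mapsto c_t(u)\,\|\,\mathbf h_u(t-1)]),v\big).$$
A *time-and-graph TGNN* $(M_1,M_2,\mathit{Cell},\mathsf{out})$ computes
$$\mathbf h_v(t)=\mathit{Cell}\big(M_1(G_t,v),\ M_2((V,E_t,[u\mapsto\mathbf h_u(t-1)]),v)\big).$$
Either model *accepts* $(TG,v)$ if $\mathsf{out}(\mathbf h_v(n))=1$, and *expresses* the property of being accepted.

The classes $\mathcal T_{\sf rec}[\hat{\mathcal M}]$ and $\mathcal T_{\sf TandG}[\hat{\mathcal M},\mathcal F]$ take their MPNNs from $\hat{\mathcal M}$ and their other functions from $\mathcal F$. We write $\mathcal T\le\mathcal T'$ if every property expressible in $\mathcal T$ is expressible in $\mathcal T'$. By [17], $\mathcal T_{\sf TandG}[\hat{\mathcal M},\mathcal F]\le\mathcal T_{\sf rec}[\hat{\mathcal M}]$.

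Our inexpressibility argument applies to a much larger class. Recall that an expansion of the real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals.

**Definition 2.** A recursive or time-and-graph TGNN is *tame* if its combination, cell, and output functions, and the restrictions of its aggregation functions to singletons, are definable with parameters in one o-minimal expansion of the real field. We denote this class by $\mathcal T_{\sf tame}$.

The real field with exponentiation is o-minimal [24]. Tame TGNNs may therefore use arbitrary real weights, ReLU, sigmoid, tanh, layer normalisation, GRU or LSTM cells, and threshold outputs. They may aggregate by sum, mean, maximum, or softmax attention.

## 5 Logical expressiveness via first-order logic

The logic FO has node variables $x,y,\dots$ and time variables $t,t',\dots$, and it quantifies over both sorts. Its atoms are equalities, $t<t'$, $E(x,y,t)$, and $c(x,t)$ for each colour $c$. A formula with one free node variable defines a property. This is the usual target language for translating two-dimensional logics. For example, $\mathsf P\Diamond c$ at $(x,t)$ becomes
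$$\exists t'\,\big(t'<t\land\exists y\,(E(x,y,t')\land c(y,t'))\big).$$

**Definition 3.** For a class $\mathcal T$ of TGNNs, $\mathrm{FO}\cap\mathcal T$ is the set of FO-definable properties expressible in $\mathcal T$. It has an *effective syntax* if some r.e. set of FO formulas defines exactly these properties.

A logic with a decidable grammar and a computable translation into FO yields an r.e. set of FO formulas. Definition 3 thus covers product logics extended by graded modalities, *since*, binders for nodes or times, or any finite set of FO-definable operators. It also covers all their decidable syntactic fragments.

## 6 Logical expressiveness of tame TGNNs

The results of this section hold over one fixed finite set of colours, specified below, and over every larger set.

**Theorem 1.** *Let $\mathcal L$ be an r.e. set of FO formulas, each of which agrees with some tame TGNN on all single-edge temporal graphs. From an algorithm enumerating $\mathcal L$ one can compute an FO formula $\varphi$ and a model $T\in\mathcal T_{\sf TandG}[\hat{\mathcal M},\mathcal F]$ such that:*

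1. *$T$ expresses $\varphi$ on all temporal graphs, and its output is always $0$ or $1$;*
2. *no formula of $\mathcal L$ is equivalent to $\varphi$, even on single-edge temporal graphs.*

The idea is as follows. When two nodes meet, one can send its entire history as a single number. Comparing two histories, however, takes many further time steps. We define a property that asks for such a comparison and also requires the input to contain a run of a counter program. The run leaves enough time for the comparison if a certain Diophantine equation has no solution. FO can check the run step by step, but it cannot tell large counter values apart. So a formula has no way to exempt just those runs in which a solution appears.

**The program.** Let $H$ be the set of $a\in\mathbb N$ such that $a$ belongs to the $a$th r.e. set. By [13], there is an integer polynomial $D$ such that
$$a\in H\iff D(a,z_1,\dots,z_d)=0\text{ for some }z_1,\dots,z_d\in\mathbb Z.$$
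Choose polynomials $D^+,D^-$ with natural coefficients such that
$$D^+-D^-=(1+x_0+\dots+x_d)\cdot D(\alpha,x_1-x_0,\dots,x_d-x_0)^2.\tag{1}$$
In the following program, `repeat` makes an arbitrary number of iterations, and `times R do ι` executes the instruction ι exactly $R$ times.

```
opening:  repeat y++
rounds:   repeat
              tick
              repeat x0++ ; ... ; repeat xd++
              times D+(α,x0,...,xd) do y++
              times D-(α,x0,...,xd) do y--
              while x0>0 do x0-- ; ... ; while xd>0 do xd--
closing:  query
          times W(α,y) do skip
          while y>0 do y-- ; while α>0 do α--
          halt
```

Appendix A fixes the polynomial $W$ and turns the program into a machine with some number $\kappa$ of counters, each changing by at most one per step. An *$a$-run* is a complete execution $\rho=(e_1,\nu_1),\dots,(e_J,\nu_J)$ that starts with $\alpha=a$ and all other counters zero. Here $e_j$ is a transition and $\nu_j\in\mathbb N^\kappa$ gives the counter values before it. Note that $\nu_J=\mathbf 0$.

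**Runs as words.** The *cells* of $\rho$ are the triples $(j,s,i)$ with $j\in[J]$, $s\in[\kappa]$, and $0\le i\le\nu_j(s)+1$. We order them lexicographically and identify them with the times $1,2,\dots$. The cells with the same $j$ form a *block*, and those with the same $(j,s)$ form a *segment*.

The *kind* of a cell is *first* if $i=0$, *last* if $i=\nu_j(s)+1$, and *inner* otherwise. Its *letter* consists of $e_j$, $s$, and its kind. A cell $(j,s,i)$ is *linked* if $j\ge2$ and it is not last. Its *source* is then $(j-1,s,i)$, which exists because $\nu_j(s)\le\nu_{j-1}(s)+1$.

Let $t^*$ be the final cell of the block of `query`. The choice of $W$ ensures:
$$\text{if }a\notin H,\text{ then every }a\text{-run has at least }t^*\text{ cells after }t^*.\tag{2}$$

**The property.** We use one colour for each letter and two further colours, $\mathsf{mark}$ and $\mathsf{data}$. A pair $(TG,v)$ of length $n$ has property $P_a$ if the following hold.

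- **(P1)** At each of the times $1,\dots,n-1$, the node $v$ has exactly one letter, and these letters spell an $a$-run.
- **(P2)** At each linked cell $t$, the node $v$ has exactly one neighbour. The last time before $t$ at which this neighbour had colour $\mathsf{mark}$ is the source of $t$.
- **(P3)** At time $t^*$, the node $v$ has exactly one neighbour $u$. At some time before $t^*$, both $u$ and $v$ had colour $\mathsf{data}$.

**Lemma 1.** *From $a$ one can compute an FO formula $\varphi_a$ defining $P_a$.*

*Proof sketch.* The links let a formula compare corresponding segments of consecutive blocks. See Appendix B.1. ∎

**Lemma 2.** *From $a$ one can compute $T_a\in\mathcal T_{\sf TandG}[\hat{\mathcal M},\mathcal F]$ whose output is always $0$ or $1$, and which expresses $P_a$ if $a\notin H$.*

*Proof sketch.* A wrong link causes an exponentially small numerical error. The network doubles this error at each step, and the error becomes visible before the counters can return to zero. For (P3), the network unpacks two stacks, one symbol per step. By (2), it has time to finish. See Appendix B.2. ∎

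**Test graphs.** Let $\rho$ be an $a$-run with $N$ rounds, and let $X,Z\subseteq[N]$. The *test graph* $TG(\rho,X,Z)$ has one time point per cell, followed by a snapshot with no edges or colours. Its nodes are the distinguished node $v$, a node $u$, and a node $w_t$ for each linked cell $t$. It has exactly the following edges and colours.

- The node $v$ carries the letters of $\rho$.
- The node $w_t$ has colour $\mathsf{mark}$ at the source of $t$ and is adjacent to $v$ at time $t$.
- The node $u$ is adjacent to $v$ at time $t^*$.
- At the first cell of the $i$th `tick` block, $v$ has colour $\mathsf{data}$ if $i\in X$, and $u$ has it if $i\in Z$.

Test graphs are single-edge, and
$$TG(\rho,X,Z)\models\varphi_a\iff X\cap Z\ne\emptyset.\tag{3}$$

Put $B_q=2\cdot4^q+2^{q+2^q}$. A run is *$q$-large* if its opening makes exactly $B_q$ iterations and every round raises every $x_i$ to at least $B_q$.

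**Lemma 3.** *From $a$ and $q$ one can compute a finite set $\mathcal S_{a,q}$ of test graphs such that every test graph of a $q$-large $a$-run is $\equiv_q$-equivalent to a member of $\mathcal S_{a,q}$.*

*Proof sketch.* An Ehrenfeucht–Fraïssé game shows that formulas of rank $q$ see counters only up to $4^q$. All large rounds then look alike, apart from their data colours, and surplus rounds can be removed. See Appendix B.3. ∎

**Lemma 4.** *Let $a\in H$ and $q\in\mathbb N$. No tame TGNN agrees with $\varphi_a$ on all test graphs of $q$-large $a$-runs.*

*Proof sketch.* A solution of the equation gives a round that leaves $y$ unchanged. Repeating it makes $N$ arbitrarily large while the closing stays fixed. By (3), a fixed definable relation would have infinite VC dimension. See Appendix B.4. ∎

*Proof of Theorem 1.* Say that $\psi$ *passes for $a$* if it agrees with $\varphi_a$ on $\mathcal S_{a,q}$, where $q$ is the larger of their quantifier ranks. This is decidable, so the set
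$$S=\{a\mid\text{some }\psi\in\mathcal L\text{ passes for }a\}$$
is r.e. Suppose that $\psi\in\mathcal L$ passes for $a$. By Lemma 3, it agrees with $\varphi_a$ on all test graphs of $q$-large $a$-runs. By the hypothesis on $\mathcal L$, so does some tame TGNN. Lemma 4 gives $a\notin H$. Hence $S\cap H=\emptyset$.

Now compute an index $a$ of $S$. By the definition of $H$, we have $a\in H$ if and only if $a\in S$. Since the two sets are disjoint, $a$ belongs to neither. As $a\notin H$, the model $T_a$ expresses $\varphi_a$. As $a\notin S$, every formula of $\mathcal L$ differs from $\varphi_a$ on some test graph. ∎

**Corollary 1.** *If $\mathcal T_{\sf TandG}[\hat{\mathcal M},\mathcal F]\le\mathcal T\le\mathcal T_{\sf tame}$, then $\mathrm{FO}\cap\mathcal T$ has no effective syntax. This applies in particular to $\mathcal T_{\sf rec}[\hat{\mathcal M}]$ and $\mathcal T_{\sf TandG}[\hat{\mathcal M},\mathcal F]$.*

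Theorem 1 also applies to logics whose translation into FO is valid only on single-edge graphs. It therefore covers the counting modalities of [5, 14], since on these graphs every neighbour count is $0$ or $1$.

Applying the theorem to the provably expressible formulas gives an incompleteness result.

**Corollary 2.** *Let $\Gamma$ be an r.e. theory that proves only true arithmetical statements. Some property in $\mathrm{FO}\cap\mathcal T_{\sf rec}[\hat{\mathcal M}]$ has no FO definition whose expressibility in $\mathcal T_{\sf rec}[\hat{\mathcal M}]$ is provable in $\Gamma$.*

The networks constructed in [17] store only truth values of subformulas. Such networks cannot express the properties above.

**Theorem 2.** *For $a\notin H$, the property $P_a$ belongs to $\mathrm{FO}\cap\mathcal T_{\sf rec}[\hat{\mathcal M}]$. It is not expressed by any recursive TGNN whose embeddings $\mathbf h_v(t)$ range over a finite set.*

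*Proof.* Membership follows from Lemmas 1 and 2. Fix an $a$-run with $N$ rounds. In its test graphs, $Z$ affects the output only through $\mathbf h_u(t^*-1)$, which does not depend on $X$. By (3), different sets $Z$ must give different embeddings. So there are at least $2^N$ embeddings, for every $N$. ∎

## 7 Logical expressiveness of unrestricted TGNNs

Let $\mathcal T_{\sf all}$ be the class of recursive TGNNs with arbitrary aggregation, combination, and output functions. Such a model can decode any message at once, and this restores an effective syntax.

**Definition 4.** The *unravelling* $U_r(TG,v)$ is a temporal graph of the same length $n$ as $TG$. Its nodes are the walks $(v_0,t_1,v_1,\dots,t_p,v_p)$ such that:

- $p\le r$, $v_0=v$, and $n=t_0\ge t_1\ge\dots\ge t_p$;
- $\{v_{i-1},v_i\}\in E_{t_i}$ for all $i\in[p]$;
- there is no $i\in[p-1]$ with $t_{i+1}=t_i$ and $v_{i+1}=v_{i-1}$.

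Such a walk has the colours of $v_p$ up to time $t_p$ and none afterwards. If $p\geq1$, it is adjacent to its parent, obtained by deleting the last step, at time $t_p$ only. The distinguished node is $(v)$.

From an FO formula $\psi$ and a number $r$ one can compute an FO formula $\psi^{[r]}$ stating that $U_r(TG,v)\models\psi$. To do so, replace quantification over nodes by quantification over walks of each length $p\le r$, and translate the atoms by Definition 4.

**Theorem 3.** *The formulas $\psi^{[r]}$ define exactly the properties in $\mathrm{FO}\cap\mathcal T_{\sf all}$. More precisely, a formula $\varphi$ of rank $q$ is expressible in $\mathcal T_{\sf all}$ if and only if it is equivalent to $\varphi^{[2^q]}$.*

*Proof sketch.* A network cannot distinguish a temporal graph from a sufficiently deep unravelling, and locality reduces the depth to $2^q$. Conversely, an unrestricted network can maintain the isomorphism type of $U_r$. See Appendix B.5. ∎

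Together, the results separate three classes that coincide on static graphs.

| Networks | FO properties on static graphs [4] | FO properties on temporal graphs |
|---|---|---|
| Finitely many embeddings | graded modal logic | miss properties of $\mathcal T_{\sf rec}[\hat{\mathcal M}]$ (Theorem 2) |
| Truncated ReLU and tame extensions | graded modal logic | no effective syntax (Theorem 1) |
| Arbitrary functions | graded modal logic | FO over unravellings (Theorem 3) |

## 8 Conclusion

The lower bounds of [17] for recursive and time-and-graph TGNNs cannot be completed to a characterisation by any effective fragment of FO. Every fragment whose formulas are all expressible misses an expressible property, and such a property can be computed. Theorem 3 locates the cause. The information that reaches a node has a simple logical description, but whether a network has time to use it can depend on the solvability of a Diophantine equation. It remains open whether the same happens on temporal graphs with a fixed topology, or for the global TGNNs of [23].

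**Limitations.** As in [17], networks compute with exact arithmetic. Ours use $O(n)$ bits per node on inputs of length $n$, and Theorem 1 makes no claim about the class of fixed-precision networks. The proof uses the ability of FO to inspect two nodes at a common time, so it does not address weaker reference languages. It also does not exclude descriptions in formalisms that lack a computable translation into FO. None of our results concerns learnability.

## A Omitted definitions

### A.1 The counter machine

A counter machine has finitely many locations and transitions. A transition $e$ leads from one location to another. It has a *guard*, which is a conjunction of tests $z=0$ and $z>0$, and an *effect* $\delta_e\in\{-1,0,1\}^\kappa$. The guard includes $z>0$ whenever $e$ decrements $z$. In a run, $\nu_j$ satisfies the guard of $e_j$, and $\nu_{j+1}=\nu_j+\delta_{e_j}$.

We compile a program by using one transition for each instruction, one for entering the body of each loop, and one for leaving each loop. The instructions `tick`, `query`, `skip`, and `halt` have effect zero.

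The macro `for z do Π` uses two counters $z',z''$ private to its occurrence:

```
while z>0   do (z--;   z'++; z''++)
while z''>0 do (z''--; z++)
while z'>0  do (z'--;  Π)
```

It restores $z$ before executing Π, so Π may itself loop over $z$. It leaves $z'$ and $z''$ at zero.

To implement `times R do ι`, write $R$ as a sum of monomials with coefficient one, allowing repetitions. For each monomial $z_1\cdots z_m$ in turn, execute the *nest* `for z1 do ... for zm do ι`. For $m=0$, the nest is just ι.

By (1), $D^+\ge D^-$. Hence $y$ never falls below the value it had at the start of the current round.

### A.2 The polynomial $W$

Let $a\notin H$, and let $y^*$ be the value of $y$ at `query` in an $a$-run. By (1), each round increases $y$ by at least $1+x_0+\dots+x_d$. So the number of opening iterations, the number of rounds, and all chosen values $x_i$ are at most $y^*$.

Consequently, there are polynomials $W_1,W_2$ with natural coefficients such that, up to and including `query`, the run has at most $W_1(a,y^*)$ transitions and the sum of its counters is at most $W_2(a,y^*)$. These polynomials depend only on the program before `query`, since the private counters of the closing are still zero. Put $W=W_1\cdot(1+W_2)$.

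Block $j$ has $2\kappa+\sum_s\nu_j(s)$ cells. Therefore $t^*\le2\kappa\,W(a,y^*)$. At least $W(a,y^*)$ blocks follow the block of `query`, and each has at least $2\kappa$ cells. This proves (2).

## B Omitted proofs

### B.1 Proof of Lemma 1

Say that $t$ *points to* $t'$ if $v$ has exactly one neighbour at time $t$, and $t'$ is the last time before $t$ at which that neighbour had colour $\mathsf{mark}$. This relation is FO-definable. Consider three conditions.

**(a)** The node $v$ has exactly one letter at each time before $n$, and its word satisfies the following.

- It is a nonempty sequence of blocks. Each block has a single transition and consists of the segments $1,\dots,\kappa$ in order.
- Each segment has a first cell, any number of inner cells, and a last cell.
- The transitions form a path from the initial location that ends with `halt`.
- Let $\nu_j(s)$ be the number of inner cells of segment $(j,s)$. Then $\nu_1$ is the initial valuation of an $a$-run, and $\nu_j$ satisfies the guard of $e_j$.

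**(b)** Each linked first cell points to the previous first cell with the same $s$. Each linked inner cell $t$ points to the successor of the time to which $t-1$ points.

**(c)** For $j\ge2$, the cell $(j,s,\nu_j(s))$ points to the time $t''+\delta_{e_{j-1}}(s)-1$, where $t''$ is the last cell of segment $(j-1,s)$.

Condition (a) concerns adjacent letters, the last letter, and a prefix of fixed length, so it is FO-definable. So are (b) and (c).

Under (a) and (b), the linked cell $(j,s,i)$ points to the time $i$ steps after $(j-1,s,0)$. Condition (c) then says precisely that $\nu_j(s)=\nu_{j-1}(s)+\delta_{e_{j-1}}(s)$. Thus (a)–(c) together are equivalent to (P1) and (P2). Condition (P3) is first-order as stated. ∎

### B.2 Proof of Lemma 2

We first describe a program run by every node, with all memory values in $[0,1]$. We then place it in the required architecture.

**Basic operations.** Feedforward $\sigma$-networks compute all Boolean functions. For a bit $b$ and $x,x'\in[0,1]$, they also compute
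$$|x-x'|=\sigma(x-x')+\sigma(x'-x),\qquad bx+(1-b)x'=\sigma(x+b-1)+\sigma(x'-b).$$
Represent $m\in\mathbb N$ by $x=2^{-m}$. Then increment, decrement, and the zero test are $x/2$, $\sigma(2x)$, and $\sigma(2x-1)$. So one such network can perform a step of a finite automaton whose registers can be incremented, decremented, tested for zero, reset, and copied.

**Messages.** Each node maintains values $g$ and $z$, initially zero. With $\mathsf{mark}_t$ and $\mathsf{data}_t$ denoting its colour bits, it sets
$$g_t=\sigma(g_{t-1}/2+\mathsf{mark}_t),\qquad z_t=(z_{t-1}+2\,\mathsf{data}_t+1)/4.$$
At time $t$ it sends $(1,\ g_{t-1}/2,\ z_{t-1})$ to its neighbours.

The second entry is $2^{-(t-t')}$, where $t'$ is the node's last marked time before $t$, or $0$ if there is none. The third entry is the stack of its data bits before $t$, encoded as in [18]. The stack is read by
$$\mathrm{top}(z)=\sigma(4z-2),\qquad\mathrm{pop}(z)=\sigma(4z-2\,\mathrm{top}(z)-1).$$
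Both operations return $0$ on the empty stack.

A receiving node sums the messages. From its degree $m$ it computes the bit $\sigma(m)-\sigma(m-1)$, which is $1$ exactly if $m=1$. It applies $\sigma$ to the other two sums, obtaining $\gamma_t$ and $\zeta_t$.

**Checking (P1).** A register automaton checks the format of the word and simulates the announced transitions on $\kappa$ registers. At the first cell of a segment, it copies the appropriate register. It decrements the copy at each inner cell, rejecting if the copy is already zero, and it requires zero at the last cell. Let the bit $b_1$ say that the word read so far spells a complete $a$-run. Let the bit $b_2$ say that the degree was one at all linked cells and at $t^*$.

**Checking (P2).** For a linked cell $t$ in segment $(j,s)$, let $\ell_t$ be its distance from its source. This equals the distance between $(j-1,s,0)$ and $(j,s,0)$. The automaton obtains it by keeping one timer for each $s$, which it copies and resets at first cells. Starting from $\varepsilon_0=0$, the node computes
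$$\varepsilon_t=\begin{cases}\sigma\big(2\varepsilon_{t-1}+|\gamma_t-2^{-\ell_t}|\big)&\text{if }t\text{ is linked},\\ \sigma(2\varepsilon_{t-1})&\text{otherwise.}\end{cases}$$

Suppose that $b_1=b_2=1$ after time $n-1$. If (P2) holds, then $\varepsilon_{n-1}=0$.

If (P2) fails at a cell $t$ of block $j$, then $\gamma_t$ is zero or a power of two different from $2^{-\ell_t}$. Hence $\varepsilon_t\ge2^{-\ell_t-1}$. Since $\nu_J=\mathbf 0$, all entries of $\nu_{j-1}$ and $\nu_j$ are at most $J-j+1$. The distance $\ell_t$ is a sum of $\kappa$ segment lengths from these two blocks. Moreover, $J-j$ whole blocks follow block $j$. Thus
$$\ell_t\le\kappa(J-j+3)\le(n-1-t)+3\kappa.$$
The error at least doubles at each step until it reaches $1$, so $\varepsilon_{n-1}\ge2^{-3\kappa-1}$. Therefore $\sigma(2^{3\kappa+1}\varepsilon_{n-1})$ is $0$ if (P2) holds and $1$ otherwise.

**Checking (P3).** At time $t^*$, the node copies $z_{t^*-1}$ and $\zeta_{t^*}$ into two working stacks. At every later step, it sets a persistent flag $b_3$ if both tops are $1$, and then pops both stacks.

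Suppose that $b_1=b_2=1$ after time $n-1$. Then both stacks were valid and had height $t^*-1$, so $b_3$ is a bit. If $a\notin H$, then by (2) they are exhausted by time $n-1$. In that case, $b_3=1$ exactly if (P3) holds.

The verdict after time $n-1$ is
$$\sigma\big(b_1+b_2+b_3-2-\sigma(2^{3\kappa+1}\varepsilon_{n-1})\big).$$
The values $b_1,b_2$ are bits on every input, and the verdict is $0$ if either is $0$. Otherwise all its terms are integers, as shown above. So the verdict is always $0$ or $1$, and for $a\notin H$ it is the truth value of $P_a$.

**The architecture.** The embedding $\mathbf h_v(t)$ holds a constant $1$, the colours and received values of time $t$, and the memory and verdict after time $t-1$.

The MPNN $M_1$ copies the current colours. The first layer of $M_2$ updates the memory using the stored colours and received values, and it prepares the message. If the constant coordinate is $0$, which happens only at time $1$, this layer initialises the memory instead. The second layer of $M_2$ aggregates the messages. The function $\mathit{Cell}$ copies both outputs, and $\mathsf{out}$ reads the verdict. This is a model in $\mathcal T_{\sf TandG}[\hat{\mathcal M},\mathcal F]$, computable from $a$. ∎

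### B.3 Proof of Lemma 3

Put $\Theta=4^q$, $r=q+2^q$, and $B=B_q=2\Theta+2^r$. The *profile* of a test graph is a word with one position per block. Position $j$ records $e_j$, the values $\min(\nu_j(s),\Theta)$ for all $s$, and the data bits of $u$ and $v$ at the first cell of the block.

**Step 1: test graphs with $\equiv_r$-equivalent profiles are $\equiv_q$-equivalent.**

For integers $x,x'$ and $\theta\ge1$, write $x\approx_\theta x'$ if $x=x'$, or both are at least $\theta$, or both are at most $-\theta$. We use two facts.

- **(F1)** If $x\approx_\theta x'$ and $|c|\le\theta'<\theta$, then $x+c\approx_{\theta-\theta'}x'+c$.
- **(F2)** Suppose that two integer tuples satisfy $i_l-i_m\approx_{2\theta}i'_l-i'_m$ for all $l,m$. Let $i$ lie between the minimum and maximum of the first tuple. Then some $i'$ satisfies $i-i_l\approx_\theta i'-i'_l$ for all $l$.

Fact (F1) is immediate. For (F2), consider the nearest entries at or below $i$ and at or above $i$. If one of them is at distance less than $\theta$ from $i$, copy that offset. Otherwise the gap has length at least $2\theta$ in both tuples, and we place $i'$ at distance $\theta$ above its lower end.

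We describe Duplicator's strategy in the $q$-round Ehrenfeucht–Fraïssé game on the test graphs. She answers $u$, $v$, and the final time point by their counterparts. She treats a move on $w_t$ as a move on the cell $t$, and if her reply to that cell is $t'$, she plays $w_{t'}$.

It remains to handle cells. With $h$ rounds left, she maintains the following conditions on the chosen pairs $(j_l,s_l,i_l)$ and $(j'_l,s_l,i'_l)$.

- **(I1)** The pairs $(j_l,j'_l)$ were chosen by her winning strategy in the $r$-round game on the profiles.
- **(I2)** $i_l\approx_{4^h}i'_l$ and $\nu_{j_l}(s_l)+1-i_l\approx_{4^h}\nu'_{j'_l}(s_l)+1-i'_l$.
- **(I3)** If $s_l=s_m$ and $|j_l-j_m|\le2^h$, then $i_l-i_m\approx_{4^h}i'_l-i'_m$.

At least $2^q$ rounds always remain in the profile game. Hence (I1) implies that $j_l=1$ exactly if $j'_l=1$. It also implies that, if two chosen blocks are at distance at most $2^q$ on one side, then they have the same distance on the other side and the profile factors between them coincide. In particular, the conditions are symmetric in the two graphs.

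Suppose that Spoiler chooses $(j,s,i)$ with $h\ge1$ rounds left. Duplicator obtains $j'$ from the profile game. Put $\theta=4^{h-1}$ and
$$I=\{l\mid s_l=s,\ |j_l-j|\le2^{h-1}\}.$$
Consider the tuple consisting of $0$, the numbers $i_l$ for $l\in I$, and the endpoint $\nu_j(s)+1$. We check that its pairwise differences are $\approx_{2\theta}$-related to those of its primed counterpart.

- For $0$ and $i_l$, this follows from (I2).
- For $i_l$ and $i_m$, it follows from (I3), since $|j_l-j_m|\le2^h$.
- For $0$ and the endpoint, it holds because the profiles agree at $j$ and $j'$, and $\Theta\ge2\theta$.
- For $i_l$ and the endpoint, the transitions between the two blocks coincide. So $\nu_j(s)-\nu_{j_l}(s)=\nu'_{j'}(s)-\nu'_{j'_l}(s)$, and this number has absolute value at most $2^{h-1}$. Apply (I2) and (F1), using $4^h-2^{h-1}\ge2\theta$.

Fact (F2) now gives a number $i'$. It lies between $0$ and $\nu'_{j'}(s)+1$, because $\approx_\theta$ preserves signs. Duplicator answers $(j',s,i')$, and (I1)–(I3) hold for $h-1$.

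Corresponding cells have the same letter and the same data bits, and one is linked exactly if the other is. So the replies to nodes $w_t$ exist, and $t^*$ corresponds to $t^*$. At the end of the game, (I1) and (I3) show that equality and order of cells are preserved. They also preserve the relation of being the source, which requires adjacent blocks and equal $s$ and $i$. These facts determine all atoms of a test graph, so Duplicator wins.

**Step 2: all large rounds look alike.**

We use standard facts about words [21]. The relation $\equiv_r$ is a congruence for concatenation. Its number of classes has a computable bound $\mu$. Finally, $w^m\equiv_rw^{m+1}$ for $m\ge2^r$.

The *type* of a part of a run is the $\equiv_r$-class of its profile. The facts above have the following consequence.

**(L)** Consider executions of a loop with $m\ge B$ iterations, numbered $0,\dots,m-1$. Suppose that the type of iteration $i$ depends only on $\min(i,\Theta)$ and $\min(m-1-i,\Theta)$. Then the type of the sequence of iterations is independent of $m$.

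Indeed, the first $\Theta$ and the last $\Theta$ iterations have fixed types. The remaining $m-2\Theta\ge2^r$ iterations share one fixed type.

Statement (L) applies to each innermost loop that only raises, transfers, or clears counters. In iteration $i$ of such a loop, every changing counter has one of the values $i$, $i+1$, $m-i$, or $m-i-1$. At the exit transition, it has value $0$ or $m$.

Next, consider a nest `for z1 do ... for zm do ι` in a $q$-large run. We claim that its type depends only on the initial counter values, truncated at $B$ for $z_1,\dots,z_m$ and at $\Theta$ for all other counters.

We use induction on the depth. If ι changes $y$, then the nest lies in a round and does not loop over $y$. There $y\ge B$ throughout, so its truncated value is constant. The claim for depth zero is clear.

For the induction step, take two executions with the same truncated initial values. Whenever the inner nest starts, the counters it loops over have their original values. The only truncated value that varies between its executions is that of $z'_1$, which counts the remaining iterations. The inner nest does not loop over $z'_1$, so by induction it depends on $z'_1$ only up to $\Theta$. If $z_1<B$, the two executions make equally many iterations, and corresponding iterations have equal types. If $z_1\ge B$, apply (L) to each of the three loops of the macro. This proves the claim.

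A round is a fixed sequence of instructions, innermost loops, and nests. In a $q$-large run, it starts with $\alpha=a$, $y\ge B$, and all other counters zero, and it raises each $x_i$ to at least $B$. Hence, for fixed $a$, its type depends only on its two data bits. Likewise, the closing starts with $\alpha=a$ and $y\ge B$, so its type is fixed. We count the exit from the loop of rounds as part of the closing here.

**Step 3: few rounds suffice.**

Call a $q$-large run *standard* if every round raises every $x_i$ to exactly $B$. There is one standard $a$-run for each number of rounds. By Step 2, the profile of any test graph of a $q$-large $a$-run is $\equiv_r$-equivalent to
$$O\,R_{b_1}\cdots R_{b_N}\,C.$$
Here $b_i\in\{0,1\}^2$ gives the data bits of round $i$, and the words $O$, $R_b$, and $C$ depend only on $a$ and $q$.

If $N>\mu$, two of the prefixes $R_{b_1}\cdots R_{b_i}$ have the same type, and we delete the rounds between them. Repeating this leaves at most $\mu$ rounds. By Step 2, the resulting word is equivalent to the profile of a test graph of a standard run. By Step 1, we may take $\mathcal S_{a,q}$ to consist of all test graphs of standard $a$-runs with at most $\mu$ rounds. ∎

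### B.4 Proof of Lemma 4

We use the following fact [11]. Let $R\subseteq\mathbb R^k\times\mathbb R^m$ be definable in an o-minimal structure. Then, for all sufficiently large $N$, there are no points $\mathbf p_1,\dots,\mathbf p_N$ and $(\mathbf b_X)_{X\subseteq[N]}$ such that $R(\mathbf p_i,\mathbf b_X)$ holds exactly when $i\in X$.

Since $a\in H$, there are integers $z_i$ with $D(a,z_1,\dots,z_d)=0$. Put $x_0=B_q+\max_i|z_i|$ and $x_i=x_0+z_i$. Let $\rho_N$ be the $q$-large $a$-run with $N$ rounds, each of which chooses these values. By (1), no round changes $y$. So the part of $\rho_N$ from `query` onwards is the same for all $N$.

Suppose that a tame TGNN agrees with $\varphi_a$ on the graphs $TG(\rho_N,X,Z)$. Let
$$V^*=\{u,v\}\cup\{w_t\mid t>t^*\},$$
and index the nodes $w_t$ by $t-t^*$. From time $t^*$ onwards, no edge leaves $V^*$. Moreover, the sequence of coloured snapshots on $V^*$ from time $t^*$ onwards does not depend on $N$, $X$, or $Z$.

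This sequence has fixed length, and all its degrees are at most one. Hence the output is a fixed composition of definable functions, applied to the embeddings of $V^*$ at time $t^*-1$. Acceptance is therefore a definable relation $R(\mathbf p,\mathbf b)$ that does not depend on $N$. Here $\mathbf p=\mathbf h_u(t^*-1)$, and $\mathbf b$ lists the other embeddings of $V^*$ at that time.

Fix $N$. The node $u$ is isolated before $t^*$. So $\mathbf p$ depends only on $Z$, and $\mathbf b=\mathbf b_X$ depends only on $X$. Let $\mathbf p_i$ be the value of $\mathbf p$ for $Z=\{i\}$. By (3), $R(\mathbf p_i,\mathbf b_X)$ holds exactly when $i\in X$. As $N$ is arbitrary, this contradicts the fact above. ∎

### B.5 Proof of Theorem 3

**From networks to formulas.** Let $\varphi$ have rank $q$ and be expressed by a recursive TGNN with $k$ layers. Fix $(TG,v)$ of length $n$, and let $R\ge\max(kn,2^q)$.

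Take a walk $\pi$ in $U_R(TG,v)$ of length $p<R$, and a time $t\le t_p$. The map sending a walk to its last node is a bijection from the neighbours of $\pi$ at time $t$ to those of $v_p$ at time $t$. Each neighbouring walk has length at most $p+1$ and last time at least $t$.

Induction on the total number $c$ of layer applications now gives the following. While snapshot $t$ is processed, every walk with $p\le R-c$ and $t_p\ge t$ has the same vector as its last node. Hence $\varphi$ has the same value on $(TG,v)$ and on $U_R(TG,v)$.

We next use Otto's locality lemma [15]. Let $\chi(x)$ be a first-order formula of rank at most $q$ over unary and binary relations. If its truth in finite structures is unaffected by adding disjoint components, then its truth is unaffected by restricting to the ball of radius $2^q$ around $x$. The radius does not depend on the signature.

For fixed $n$, regard a temporal graph as a one-sorted structure with separate edge and colour relations for each time. Expanding time quantifiers into finite conjunctions and disjunctions turns $\varphi$ into a formula of rank at most $q$. This formula is unaffected by disjoint components, because the TGNN is. The ball of radius $2^q$ around the root of $U_R(TG,v)$ is $U_{2^q}(TG,v)$. So $\varphi$ is equivalent to $\varphi^{[2^q]}$.

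**From formulas to networks.** Let $\tau_i(w,t)$ be the isomorphism type of $U_i((G_1,\dots,G_t),w)$. The type $\tau_0(w,t)$ is the colour history of $w$.

The type $\tau_{i+1}(w,t)$ arises from $\tau_{i+1}(w,t-1)$, or from an empty history if $t=1$, in two steps. First, append a snapshot with the current colours of $w$. Second, attach at time $t$ a branch $\beta_i(w',w)$ for each current neighbour $w'$. This branch is the depth-$i$ unravelling from $w'$, without the walks beginning with $(w',t,w)$.

We have $\beta_0(w',w)=\tau_0(w',t)$. For $i\ge1$, the type $\beta_i(w',w)$ arises from $\tau_i(w',t)$ by deleting one branch of type $\beta_{i-1}(w,w')$ attached to the root at time $t$. Since $\tau_i$ determines $\tau_{i-1}$, induction shows that $\beta_i(w',w)$ is determined by $\tau_i(w',t)$ and $\tau_i(w,t)$.

Thus $\tau_{i+1}(w,t)$ is a function of $\tau_{i+1}(w,t-1)$, $\tau_i(w,t)$, and the multiset of types $\tau_i(w',t)$ of the current neighbours. There are countably many types and countably many finite multisets of types, so all can be coded by natural numbers. A recursive TGNN with $r+1$ layers and injective aggregation can therefore maintain $(\tau_0,\dots,\tau_r)$. If its output function evaluates $\psi$ on $\tau_r(v,n)$, it expresses $\psi^{[r]}$. ∎
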